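# EXACT BERNOULLI ARMS UNDER A CVAR CONSTRAINT: THE CRITICAL EXPONENTS 3/4 AND 5/4

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Conditional Value-at-Risk (CVaR) constraint attaches two numbers to a random loss: a threshold, the Value-at-Risk (VaR), and the probability of not exceeding it, the CVaR level. We ask whether selection by either number can be converted, arm by arm, into a Bernoulli bandit problem at finite expected sampling cost. For the level it can. We construct a coin whose success probability is exactly the level, and whose sample size has finite moments of every order below 5/4 when the density is Lipschitz near the threshold. No exact coin attains order 5/4. For the VaR the critical order is 3/4, so the conversion is impossible, even if the coins need only preserve the ranking of the arms.

## 1 INTRODUCTION

In a multi-armed bandit selection problem, an agent samples from $S$ unknown distributions in order to identify the best one. The theory is most complete when rewards are bounded and arms are ranked by their means, with Bernoulli arms as the basic case; see (Even-Dar, Mannor, and Mansour 2006). Risk criteria have been handled by separately designed procedures, such as those of (Howard and Ramdas 2022) for quantiles and (Agrawal, Koolen, and Juneja 2021) for CVaR at a fixed level.

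Our starting point is (Hepworth, Atkinson, and Szechtman 2017), where the value $C$ of the CVaR is fixed instead. An arm with loss $X$ is scored by either of the numbers $k$ and $\alpha$ defined by

$$E[X\mid X>k]=C,\qquad \alpha=P(X\le k). \tag{1}$$

That paper extends sequential elimination from means to these two scores. The quantity $1-\alpha$ is the buffered probability of exceedance (Mafusalov and Uryasev 2018). It is the probability of an event that the agent cannot observe, since $k$ is unknown.

We ask whether it is also the probability of an event that the agent *can* observe, after a number of samples with finite mean. If so, every procedure for Bernoulli arms applies to level selection with its error guarantees unchanged. For the VaR we ask for less: any observable event whose probability ranks the arms as $k$ does.

These are Bernoulli factory questions. When the input is itself a coin, existence was settled in (Keane and O'Brien 1994), and the tail of the sample size was related to the smoothness of the target in (Nacu and Peres 2005) and (Holtz, Nazarov, and Peres 2011). For inputs with finitely many values, (Taylor 2026) characterizes the attainable uniform power tails. Functions of the mean of a general input are treated in (Jacob and Thiery 2015). None of these results covers (1), which depends on infinitely many expectations. The closest work for such functionals is (Blanchet, Glynn, and Pei 2019), which gives unbiased estimators of quantiles and of optimal values of stochastic programs, with finite variance and finite expected cost. Those estimators are not bounded, so they do not produce coins.

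We determine the critical moment of the sample size in both problems. If the density is Hölder continuous of order $\beta\le 1/2$ near $k$, the critical order is $(1+\beta)/2$ for the VaR and $1+\beta/2$ for the level. Further smoothness does not help. The limiting values $3/4$ and $5/4$ match the orders of the remainder in (Bahadur 1966) and of its integrated form. Here they constrain every sequential procedure.

The construction borrows randomized telescoping from (McLeish 2011) and (Rhee and Glynn 2015), averaging over subsamples from (Nacu and Peres 2005), and half-sample bias correction from (Quenouille 1949). A bounded telescoping estimator for coin inputs appears in (Koskela, Karvonen, Łatuszyński, and Spanò 2025). The additional device is a pilot test. It abandons most long runs early, but is likely to retain any sample whose correction term is large.

Section 2 treats the VaR and Section 3 the level. Section 4 concludes, and the proofs are in the appendices.

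## 2 COINS FOR THE VALUE-AT-RISK

We consider one arm with law $P$, and rescale its support to $(0,1)$. The assumptions are those of (Hepworth, Atkinson, and Szechtman 2017), with $C,\gamma,\zeta$ known:

A1. $C-E[X]\ge\gamma>0$.

A2. $X$ takes values in $(0,1)$, and $0<C<1$.

A3. $X$ has a density $f\ge\zeta>0$ on $(0,1)$.

Let $\mathscr P$ be the class of these laws. A law in $\mathscr P$ is *interior* if $C-E[X]>\gamma$ and $\inf f>\zeta$. For $0<\beta\le1/2$, it is *$\beta$-smooth* if $f$ is Hölder continuous of order $\beta$ near $k(P)$. It is *$0$-smooth* if $f$ is bounded there.

A *coin* reads i.i.d. samples up to a stopping time $N$, may use independent randomness, and returns $Z\in\{0,1\}$. It must stop almost surely under every $P\in\mathscr P$. Its mean is $\theta(P)=E_P[Z]$. It is *order preserving* if $k(P)<k(P')$ implies $\theta(P)<\theta(P')$ on $\mathscr P$. A reward in a known bounded interval can be rescaled and randomized into a coin without further samples, so our lower bounds cover all such rewards.

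For a law $Q$ on $(0,1)$, let

$$g_Q(t)=\int (x-C)I(x>t)\,Q(dx).$$

This function is right-continuous and nondecreasing on $[0,C]$. Set

$$\psi=\zeta(1-C)^2/2,\qquad t_*=C-\psi/2,\qquad \sigma=\zeta\psi/2.$$

For $P\in\mathscr P$ we have $g_P'(t)=(C-t)f(t)$ almost everywhere, $g_P(0)\le-\gamma$, $g_P(k)=0$, and $g_P(C)\ge\psi$. Since $g_P(C)\le C-k$ and $-g_P(0)\le\alpha$, it follows that

$$0<k\le C-\psi,\qquad g_P'\ge\sigma \text{ on }(0,t_*),\qquad \gamma\le\alpha\le1-\zeta(1-C). \tag{2}$$

Writing $z^-=\max\{-z,0\}$, extend the VaR to all laws by

$$\bar k(Q)=\inf_{0\le t\le t_*}\{t+6g_Q(t)^-/\sigma\}.$$

This functional is bounded, is Lipschitz in $g_Q$ for the supremum norm, and equals $k$ on $\mathscr P$ by (2).

### 2.1 Algorithm

Throughout, $n=2^j$. If $Q$ is the empirical law of $n$ samples, $Q_m$ denotes the empirical law of a uniformly chosen subset of size $m$. The symbols $P^*$ and $E^*$ refer to this choice alone. Define

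$$\Theta_j(Q)=\bar k(Q),\qquad D_j(Q)=\Theta_j(Q)-E^*[\Theta_{j-1}(Q_{n/2})]. \tag{3}$$

The pilot sizes at stage $j$ are the powers of two $m$ from $m_j=2^{\lceil j/4\rceil}$ to $n$. Suppressing the index $j$, put

$$H=\frac{j}{\sqrt n},\qquad \tau_m=j^2\left(\sqrt{\frac Hm}+\frac1m\right).$$

A pilot of size $m<n$, with empirical law $Q'$, *passes* if both of the following hold.

T1. For all $0\le s\le t\le t_*$, we have $g_{Q'}(t)-g_{Q'}(s)\ge\sigma(t-s)/2-\tau_m$.

T2. There are $H\le x_1<x_2\le t_*-H$, with $g_{Q'}(x_1)\le-1/j$ and $g_{Q'}(x_2)\ge1/j$, such that each $x\in[x_1,x_2]$ has a slope $\lambda\in[\sigma,j]$ satisfying

$$|g_{Q'}(t)-g_{Q'}(x)-\lambda(t-x)|\le\tau_m\quad\text{for }|t-x|\le H.$$

Otherwise the pilot *fails*. A pilot of size $n$ always fails. These conditions are semialgebraic in the sample values, hence measurable.

Fix a large integer $j_0$. For $j>j_0$, define

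$$b_{j,m_j}=H,\qquad b_{j,m}=\min\{H,\tau_m\}\quad\text{for }m>m_j. \tag{4}$$

These weights are summable. Normalize them to probabilities $\nu_{j,m}$, and let

$$\pi_j(Q)=\sum_m\nu_{j,m}P^*(Q_m\text{ fails})>0.$$

The integer $j_0$ and the constant $M\ge1$ used below are chosen in Appendix A, and depend only on $C,\gamma,\zeta$.

To show that the dependence on $\beta$ is sharp, we use interior laws for which

$$f(t)=c_0+c_1(t-k)^\beta I(t>k)\quad\text{near }k,\qquad c_0>\zeta,\ c_1>0. \tag{5}$$

Such laws are $\beta$-smooth, and exist whenever $\mathscr P$ has an interior law.

**Theorem 1** Under Assumptions A1, A2, and A3:

(a) Algorithm 1 is a coin with mean $1/2+k(P)/(2M)$ for every $P\in\mathscr P$. If $P$ is $\beta$-smooth, with $0\le\beta\le1/2$, then $E_P[N^r]<\infty$ for all $0<r<(1+\beta)/2$.

(b) Let $P$ be interior and $0$-smooth. Every coin whose mean is a strictly increasing affine function of $k$ has $E_P[N^{3/4}]=\infty$. Every order-preserving coin has $E[N^{3/4}]=\infty$ at some laws in $\mathscr P$ whose densities differ from $f$ by arbitrarily small $C^\infty$ functions supported in $(C,1)$.

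(c) At an interior law satisfying (5), with $0\le\beta<1/2$, every coin whose mean is a strictly increasing affine function of $k$ has $E[N^{(1+\beta)/2}]=\infty$.

**Algorithm 1** VaR Coin

```
Draw 2^{j_0} samples and set W = Θ_{j_0}(their empirical law)
Draw (j,m) with probability ν_{j,m} and set n = 2^j
Draw a pilot of m fresh samples
if the pilot fails then
  Draw n − m more samples
  Let Q be the empirical law of these samples and the pilot
  Set W = W + D_j(Q)/π_j(Q)
end if
Return 1 with probability (W + M)/(2M), and 0 otherwise
```

By part (b), no arm-by-arm conversion of VaR selection into mean selection with bounded rewards has finite expected cost at all smooth densities.

## 3 COINS FOR THE CVAR LEVEL

Let $w(t)=(C-t)^{-2}$. Integrating $\alpha=\int_0^k g_P'(t)(C-t)^{-1}dt$ by parts shows that

$$\bar\alpha(Q)=-\frac{g_Q(0)}{C}+\int_0^{t_*}g_Q(t)^-\,w(t)\,dt \tag{6}$$

equals $\alpha$ on $\mathscr P$. This is an integrated form of the minimization formula in (Mafusalov and Uryasev 2018). Like $\bar k$, the functional $\bar\alpha$ is bounded and Lipschitz in $g_Q$.

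Using $\bar\alpha$ directly in (3) gives corrections of order $1/n$, which just miss a finite expected cost. We cancel their leading term by taking $\Theta_j(Q)=2\bar\alpha(Q)-E^*[\bar\alpha(Q_{n/2})]$. The correction in (3) becomes

$$D_j(Q)=2\bar\alpha(Q)-3E^*[\bar\alpha(Q_{n/2})]+E^*[\bar\alpha(Q_{n/4})]. \tag{7}$$

The pilot test is unchanged, and the weights are now

$$b_{j,m_j}=H,\qquad b_{j,m}=H\tau_m\quad\text{for }m>m_j. \tag{8}$$

We also use Theorem 2 of (Nacu and Peres 2005). It states that if $J\subset(0,1)$ is a closed interval and $\phi:J\to(0,1)$ is real analytic, then tosses of a coin with unknown mean $p\in J$ can be turned into one toss with mean $\phi(p)$. For each $p\in J$, the number of tosses used has an exponential tail. We take $\phi(p)=2Mp-M$ and $J=\phi^{-1}([\gamma,1-\zeta(1-C)])$.

**Theorem 2** Under Assumptions A1, A2, and A3:

(a) Algorithm 2 is a coin with mean exactly $\alpha(P)$ for every $P\in\mathscr P$. If $P$ is $\beta$-smooth, with $0\le\beta\le1/2$, then $E_P[N^r]<\infty$ for all $0<r<1+\beta/2$.

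(b) Every coin with mean $\alpha$ on $\mathscr P$ has $E_P[N^{5/4}]=\infty$ at every interior $0$-smooth law $P$.

(c) At an interior law satisfying (5), with $0\le\beta<1/2$, every such coin has $E[N^{1+\beta/2}]=\infty$.

**Algorithm 2** CVaR Level Coin

```
Start the Nacu–Peres factory for φ(p) = 2Mp − M
while the factory requests a toss do
  Run Algorithm 1 afresh, with Θ_j, D_j and b_{j,m} as in this section
  Pass its output to the factory
end while
Return the output of the factory
```

The algorithm needs no smoothness parameters, and its expected cost is finite whenever $\beta>0$. Some regularity is necessary: by part (c) with $\beta=0$, a jump of the density at $k$ forces infinite expected cost. For the same reason, a coin that fixes its sample size before seeing the data cannot have finite expected cost.

Now suppose that each arm $s$ is $\beta$-smooth for some $\beta>0$, and let $c_s<\infty$ be the expected cost of Algorithm 2 on that arm. Run any procedure for Bernoulli arms, answering each pull with a fresh run of Algorithm 2. Its pulls and final choice have exactly the law they have on Bernoulli arms with means $\alpha_1,\dots,\alpha_S$. The decision to make a pull is independent of the samples used in that pull, so

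$$E[\text{total samples}]=\sum_{s=1}^S c_s\,E[\text{pulls of arm }s].$$

The factors $c_s$ do not depend on $S$, the gaps, or the error probability. For example, median elimination (Even-Dar, Mannor, and Mansour 2006) finds a level within $\varepsilon$ of the largest, with probability at least $1-\delta$, in $O(S\varepsilon^{-2}\log(1/\delta))$ pulls. Complementing the coins handles the smallest level.

## 4 CONCLUDING REMARKS

The two scores in (1) come from the same root, yet their critical moments lie on opposite sides of one. Under local Hölder continuity, level selection reduces exactly to Bernoulli selection at constant expected cost per pull. VaR selection admits no such reduction, and must rely on other methods, such as direct elimination. The proofs of the limits $3/4$ and $5/4$ use only $C^\infty$ perturbations, so these limits persist if the coin is required to work only for $C^\infty$ densities.

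We have counted samples only. The averages over subsets are finite but expensive to compute, and the constants have not been optimized. Finding a level coin that also has finite expected running time remains open.

## 5 APPENDICES

The letter $K$ denotes a constant that may change from line to line. In Lemmas 5.1, 5.2, 5.3, and 5.6 it depends only on $C,\gamma,\zeta$, and $j_0$ is chosen so that these lemmas hold for $j>j_0$. In cost estimates and lower bounds, constants may also depend on $P$ and $r$. The symbol $\lesssim$ hides a constant times a fixed power of $j$, and $\asymp$ denotes two-sided bounds up to constants.

### A. Proof of Theorem 1:

*Part (a).* Regard all $n$ samples of a stage as generated, whether or not they are read. Given their empirical law $Q$, the pilot is a uniform subset. The contribution of stage $j$ to $E[W]$ is therefore

$$E\left[\frac{D_j(Q)}{\pi_j(Q)}\sum_m\nu_{j,m}P^*(Q_m\text{ fails})\right]=E[D_j]=E[\Theta_j]-E[\Theta_{j-1}].$$

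Lemma 5.3 below gives $|D_j|\le KH$, so the series converges absolutely. Lemma 5.1 and the Lipschitz property give $E[\Theta_j]\to k(P)$. Hence $E[W]=k(P)$.

To bound $W$, fix $Q$ and let $m$ be the smallest pilot size with $P^*(Q_m\text{ fails})\ge1/2$. Such a size exists because $m=n$ qualifies, and $\pi_j(Q)\ge\nu_{j,m}/2$. If $m=m_j$, then $|D_j(Q)|\le KH=Kb_{j,m}$. Otherwise Lemma 5.3 applies at size $m/2$, and $\tau_{m/2}\le2\tau_m$ again gives $|D_j(Q)|\le Kb_{j,m}$. Thus $|W|\le M$ for a constant $M\ge1$ depending only on $C,\gamma,\zeta$, and Algorithm 1 is a coin with the stated mean.

Let $P$ be $\beta$-smooth and $r<(1+\beta)/2$. Then

$$E[N^r]\le K+K\sum_{j>j_0}\sum_m b_{j,m}\big(m^r+n^rP(\text{pilot fails})\big). \tag{9}$$

There are at most $j$ pilot sizes, so it suffices to show that each summand is $\lesssim n^{-c}$ for some fixed $c>0$. By definition,

$$\tau_m\lesssim 1/m\ \text{ if }m<\sqrt n,\qquad \tau_m\lesssim n^{-1/4}m^{-1/2}\ \text{ if }m\ge\sqrt n. \tag{10}$$

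For $m<\sqrt n$ we have $b_{j,m}m^r\le Hm^{3/4}\lesssim n^{-1/8}$. For $m\ge\sqrt n$ we have $b_{j,m}m^r\lesssim n^{-1/4}+n^{r-3/4}$. By Lemma 5.4, for large $j$ either the failure probability is at most $n^{-3}$, or $b_{j,m}n^r\lesssim n^{r-(1+\beta)/2}$. This proves (a).

*Part (b).* Choose $C^\infty$ functions $p_0,p_1$, supported in $(C,1)$, with

$$\int p_0=0,\quad\int(x-C)p_0=-1,\quad\int p_1=1,\quad\int(x-C)p_1=0.$$

For interior $P$ and small $|u|$, the law $P^u$ with density $f+up_0$ is interior, and $g_{P^u}=g_P-u$ on $[0,C]$. Let $y$ be the inverse of $g_P$ on $[0,C]$. A change of variables gives

$$k(P^u)=y(u),\qquad \alpha(P^u)=\alpha(P)+\int_0^u\frac{dz}{C-y(z)}. \tag{11}$$

The mean of any coin is continuous in total variation, because coupling the first $l$ samples gives

$$|\theta(P')-\theta(P)|\le P(N>l)+l\,d_{TV}(P,P').$$

Suppose the coin is order preserving, and that $P,P'$ are interior with $k(P)=k(P')$. Then $\theta(P^u)>\theta(P')$ for small $u>0$. Letting $u\downarrow0$ and exchanging roles shows that $\theta(P)=\theta(P')$. Thus $\theta$ is a function of $k$ on interior laws.

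Now let $P$ also be $0$-smooth. For small $h>0$ we have $\ell:=y(h)-k\asymp h$. Fix a $C^\infty$ function $\chi\ge0$, supported in $(0,3)$ and equal to one on $[1/2,2]$. Define

$$G(t)=-h^{3/2}\chi\!\left(\frac{t-k}{\ell}\right),\qquad q_0(t)=\frac{G'(t)}{C-t},\qquad q=q_0-p_1\int q_0.$$

The function $q_0$ is $O(h^{1/2})$ on an interval of length $O(h)$, and zero elsewhere. Hence $\int q=0$, $\sup|q|=O(h^{1/2})$, and $\int q^2=O(h^2)$.

For $s\in\{-3,\dots,1\}$, let $P_s=P^{sh}$ and let $\tilde P_s$ have density $f+s(hp_0+q)$. For small $h$ all these laws are interior, and on $[0,C]$,

$$g_{P_s}=g_P-sh,\qquad g_{\tilde P_s}=g_P-sh+sG. \tag{12}$$

If $s\le0$, the two functions agree on $[0,k]$ and are both positive on $(k,C]$. So $P_s$ and $\tilde P_s$ have the same VaR and, by (6), the same level.

Apply Lemma 5.5 to both families, with $v=hp_0/f$ and $v=(hp_0+q)/f$, and subtract. For any coin whose mean on interior laws is a function of $k$ or of $\alpha$, the terms with $s\le0$ cancel. Thus, for $0<r<3/2$,

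$$E_P[N^r]<\infty\quad\Longrightarrow\quad\theta(\tilde P_1)-\theta(P_1)=o(h^{2r}). \tag{13}$$

For small $h$, the point $y(h+h^{3/2})$ lies in $[k+\ell,k+2\ell]$, so by (12) it equals $k(\tilde P_1)$. Write $\Psi(u)=\theta(P^u)$. If $E_P[N^{3/4}]<\infty$, then (13) reads

$$\Psi(h+h^{3/2})-\Psi(h)=o(h^{3/2}). \tag{14}$$

For a strictly increasing affine mean, the left side is $\asymp h^{3/2}$, a contradiction.

For a general order-preserving coin, sum (14) along the sequence defined by $h_0=h$ and $h_{l+1}+h_{l+1}^{3/2}=h_l$, which decreases to zero. By continuity, $\Psi(h)-\Psi(0)=o(h)$. The same argument applies with $P^u$ in place of $P$. If $E_{P^u}[N^{3/4}]$ were finite for all $u$ in an interval near zero, the continuous function $\Psi$ would have right derivative zero there, and would be constant. But $\Psi$ is strictly increasing. This proves (b).

*Part (c).* To obtain a law satisfying (5), change any interior density on a short interval around $k$. Then add small multiples of $p_0$ and $p_1$ to restore its mass and root.

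Let $y_0$ be the local inverse of $t\mapsto\int_k^t(C-x)c_0\,dx$, which is analytic near zero. Under (5), for small $|u|$,

$$y(u)=y_0(u)\ \text{ if }u\le0,\qquad y_0(u)-y(u)\asymp u^{1+\beta}\ \text{ if }u>0. \tag{15}$$

The fourth difference of $s\mapsto y_0(sh)$ over $s=-3,\dots,1$ is $O(h^4)$. That of $k(P^{sh})$ therefore has magnitude $\asymp h^{1+\beta}$. Lemma 5.5 rules out $E[N^{(1+\beta)/2}]<\infty$. ∎

**Lemma 5.1** Let $n^{1/4}\le m\le n$, and let $Q'$ be the empirical law of $m$ draws from $Q$. Suppose that either $Q\in\mathscr P$ and the draws are i.i.d., or $Q$ is an $n$-point empirical law and the draws are without replacement. Put $e=g_{Q'}-g_Q$. There is a constant $K_0$ such that, with probability at least $1-n^{-3}$, we have $\sup|e|\le K_0\sqrt{j/m}$ and, for all $0\le s\le t\le t_*$,

$$|e(t)-e(s)|\le K_0\left(\sqrt{\frac{j\,(g_Q(t)-g_Q(s))}{m}}+\frac jm\right)\le\frac{g_Q(t)-g_Q(s)}2+\frac{Kj}m. \tag{16}$$

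Proof of Lemma 5.1: For a fixed interval $B$, Bernstein's inequality gives

$$|Q'(B)-Q(B)|\le\sqrt{2zQ(B)/m}+z/m$$

with probability at least $1-2\exp(-z)$. It also holds without replacement, since expectations of convex functions of the sum are then no larger than with replacement (Hoeffding 1963, Theorem 4).

In the empirical case there are at most $(n+1)^2$ distinct cases for $B$. In the continuous case, use the intervals whose endpoints are the quantiles of orders $i/n$. Every interval lies between two of these, possibly empty, whose masses differ by at most $2/n$. Taking $z=10j$, a union bound shows that with probability at least $1-n^{-3}$,

$$|Q'(B)-Q(B)|\le K\big(\sqrt{jQ(B)/m}+j/m\big)\quad\text{for every interval }B.$$

Integration by parts gives $|e(t)-e(s)|\le2\sup_{B\subset(s,t]}|Q'(B)-Q(B)|$. Taking $t=1$ bounds $\sup|e|$. For $t\le t_*$, use $Q((s,t])\le(2/\psi)(g_Q(t)-g_Q(s))$. The second inequality in (16) follows from the arithmetic-geometric mean inequality. ∎

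Below, $\varepsilon=2K_0\sqrt{j/n}$. Note that $\varepsilon/H\to0$.

**Lemma 5.2** Let $Q$ be an $n$-point empirical law with $P^*(Q_m\text{ passes})>1/2$, and write $\tau=\tau_m$. There are $x\in[H,t_*-H]$ and $\lambda\in[\sigma,j]$ with the following properties. First, $g_Q<0$ on $[0,x)$ and $g_Q\ge0$ on $[x,t_*]$. Second, for each $n'\in\{n,n/2,n/4\}$, with $P^*$-probability at least $1-n^{-3}$, the law $Q'=Q_{n'}$ satisfies $\sup|g_{Q'}-g_Q|\le\varepsilon$ and

$$g_{Q'}(t)-g_{Q'}(s)\ge\sigma(t-s)/6-K\tau,\qquad 0\le s\le t\le t_*, \tag{17}$$

$$|g_{Q'}(t)-\lambda(t-x)-\xi|\le K\tau,\qquad |t-x|\le H, \tag{18}$$

where $\xi=g_{Q'}(x)-g_Q(x)$.

Proof of Lemma 5.2: Some subset of size $m$ both passes and satisfies the bounds of Lemma 5.1. Fix it, and let $e$ be its error function. Since $j/m\le\tau$, T1 and (16) give

$$g_Q(t)-g_Q(s)\ge\sigma(t-s)/3-K\tau. \tag{19}$$

Since $\sup|e|<1/j$, T2 gives $g_Q(x_1)<0<g_Q(x_2)$. Thus $x=\min\{t:g_Q(t)\ge0\}$ lies in $[x_1,x_2]$. Let $\lambda$ be its slope from T2.

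By T2 and the second bound in (16), $g_Q$ increases by at most $K(jH+\tau)$ over $[x-H,x+H]$. On this interval the first bound in (16) then gives

$$|e(t)-e(x)|\le K\left(\sqrt{j(jH+\tau)/m}+j/m\right)\le K\tau. \tag{20}$$

Hence $|g_Q(t)-g_Q(x)-\lambda(t-x)|\le K\tau$ there. Letting $t\uparrow x$, where $g_Q(t)<0$, shows that $0\le g_Q(x)\le K\tau$. This settles the case $n'=n$.

For the other two sizes, apply Lemma 5.1 at size $n'\ge m/4$. Then (17) follows from (16) and (19). The estimate (20) holds for the new error function as well, which gives (18). ∎

**Lemma 5.3** The correction (3) always satisfies $|D_j(Q)|\le KH$. If $P^*(Q_m\text{ passes})>1/2$, then also $|D_j(Q)|\le K\tau_m$.

Proof of Lemma 5.3: The first claim follows from Lemma 5.1, since $\bar k$ is bounded and Lipschitz.

For the second, work on the event of Lemma 5.2 and put $z=x-\xi/\lambda$. Then $|z-x|\le\varepsilon/\sigma\le H$, so (18) gives $|g_{Q'}(z)|\le K\tau$. Hence $\bar k(Q')\le z+K\tau$. For $t<z$, (17) gives $g_{Q'}(t)^-\ge\sigma(z-t)/6-K\tau$. Consequently $t+6g_{Q'}(t)^-/\sigma\ge z-K\tau$ for every $t\in[0,t_*]$, and

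$$\bar k(Q')=x-\xi/\lambda+O(\tau).$$

Use this for $n'=n$ and $n'=n/2$. The variable $\xi$ is bounded and $E^*[\xi]=0$. The exceptional event contributes $O(n^{-3})=O(\tau)$, which proves the claim. ∎

**Lemma 5.4** Let $P$ be $\beta$-smooth, with $0\le\beta\le1/2$. For all large $j$ and each pilot size $m$, either the pilot fails with probability at most $n^{-3}$, or $m>m_j$ and $\tau_m\lesssim n^{-(1+\beta)/2}$.

Proof of Lemma 5.4: Choose $d>0$ so that the smoothness condition holds on $[k-2d,k+2d]\subset(0,t_*)$. Work on the event of Lemma 5.1 with $Q=P$, and let $j$ be large. Condition T1 follows from (2) and (16).

For T2, take $x_1=k-d$ and $x_2=k+d$. The endpoint conditions hold because $g_P(x_1)\le-\sigma d$ and $g_P(x_2)\ge\sigma d$. For $x\in[x_1,x_2]$, take $\lambda=(C-x)f(x)\in[\sigma,j]$. If $|t-x|\le H$, then

$$|g_P(t)-g_P(x)-\lambda(t-x)|\le K_PH^{1+\beta}$$

for a constant $K_P$, and (16) gives $|e(t)-e(x)|\le\tau_m/2$. So the pilot passes whenever $m<n$ and $\tau_m\ge2K_PH^{1+\beta}$.

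In the remaining cases $\tau_m\lesssim n^{-(1+\beta)/2}$, using $\tau_n\lesssim n^{-3/4}$ when $m=n$. This excludes $m=m_j$, for which $\tau_m\ge n^{-1/4}/2$. ∎

**Lemma 5.5** Suppose a coin has $E_P[N^r]<\infty$, where $0<r<3/2$. As $h\downarrow0$, let $v=v_h$ satisfy $E_P[v]=0$, $E_P[v^2]=O(h^2)$, and $\sup|v|=O(h^{1/2})$. Suppose the densities $(1+sv)f$, for $s=-3,\dots,1$, define laws in $\mathscr P$, and let $\theta_s$ be the corresponding means of the coin. Then

$$\Delta^4\theta:=\theta_1-4\theta_0+6\theta_{-1}-4\theta_{-2}+\theta_{-3}=o(h^{2r}).$$

Proof of Lemma 5.5: All expectations are under $P$. Define

$$U_l=\sum_{i\le l}v(X_i),\quad V_l=\sum_{i\le l}v(X_i)^2,\quad R_l=\max\{|U_l|,V_l^{1/2}\},\quad L_l(z)=\prod_{i\le l}(1+zv(X_i)).$$

For complex $z$ and real $a$, we have $|1+za|^2\le\exp(2a\operatorname{Re}z+|z|^2a^2)$. Hence

$$|L_l(z)|\le\exp(|z|R_l+|z|^2R_l^2/2).$$

By Cauchy's estimate on $|z|=1/R_l$, the coefficient of $z^i$ in $L_l$ is at most $KR_l^i$ in absolute value. If $R_l=0$, then $L_l=1$ and the same bound holds.

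Let $T$ be the minimum of $N$, $\lceil h^{-2}\rceil$, and the first $l$ with $R_l>1/12$. For small $h$ we have $R_T\le1/6$, so $L_T(s)\le K$ for $|s|\le3$. A fourth difference annihilates cubic polynomials, so

$$|\Delta^4L_T|\le K\sum_{i\ge4}(3R_T)^i\le KR_T^4.$$

Changing measure at the bounded stopping time $T$ gives

$$0\le\theta_s-E[ZL_T(s);N=T]\le E[L_T(s);N>T]\le KP(N>T).$$

On $\{N>T\}$, either $N>h^{-2}$ or $R_T>1/12$. Therefore

$$|\Delta^4\theta|\le K\big(P(N>h^{-2})+E[R_T^4]\big).$$

The martingale square-function inequality (Burkholder 1966) gives $E[U_T^4]\le KE[V_T^2]$. Wald's second identity, applied to $V_T-TE[v^2]$, gives

$$E[V_T^2]\le2E[v^2]^2E[T^2]+2E[v^4]E[T]\le K\big(h^4E[T^2]+h^3E[T]\big).$$

With $Y=\min\{1,h^2N\}$, we conclude that $|\Delta^4\theta|\le K(E[Y^2]+hE[Y])$. Since $h^{-2r}Y^2\le N^r$ and $h^{-2r}Y^2\to0$, the first term is $o(h^{2r})$ by dominated convergence. The second is $O(h^{1+2\min\{r,1\}})$, which is $o(h^{2r})$ because $r<3/2$. ∎

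### B. Proof of Theorem 2:

*Part (a).* The weights (8) are summable, since $\tau_m\le1$ for large $j$. Repeat the first two paragraphs of Appendix A, with Lemma 5.6 below in place of Lemma 5.3. They give $E[W]=\alpha(P)$ and $|W|\le M$. By (2), the intermediate coin has its mean in $J$, so Algorithm 2 has mean $\alpha(P)$.

Let $r<1+\beta/2$. We bound the cost of the intermediate coin through (9), using (8) and (10):

$$b_{j,m}m^r\lesssim\begin{cases}n^{-1/2+5/16},&m=m_j,\\ n^{-1/2}m^{r-1}\le n^{-3/8},&m_j<m<\sqrt n,\\ n^{-3/4}+n^{r-5/4},&m\ge\sqrt n.\end{cases}$$

By Lemma 5.4, either the failure probability is at most $n^{-3}$, or $b_{j,m}n^r\lesssim n^{r-1-\beta/2}$. Thus the cost $N_1$ of one intermediate toss has $E[N_1^r]<\infty$.

Let $N_i$ be the cost of toss $i$, and let $\Lambda$ be the number of tosses requested by the factory. The event $\{\Lambda\ge i\}$ is independent of $N_i$. For $r\ge1$, Minkowski's inequality and the exponential tail of $\Lambda$ give

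$$\|N\|_r\le\|N_1\|_r\sum_{i\ge1}P(\Lambda\ge i)^{1/r}<\infty.$$

For $r<1$, subadditivity gives $E[N^r]\le E[\Lambda]E[N_1^r]<\infty$.

*Part (b).* Use the laws in (12). We have $g_{\tilde P_1}\le g_{P_1}$ on $[0,C]$, with equality at zero. On $[k+\ell/2,k+\ell]$ we have $g_{P_1}\le0$ and $g_{\tilde P_1}=g_{P_1}-h^{3/2}$. Since $w\ge1$, (6) gives

$$\alpha(\tilde P_1)-\alpha(P_1)\ge h^{3/2}\ell/2\asymp h^{5/2}.$$

By (13) with $r=5/4$, this forces $E_P[N^{5/4}]=\infty$.

*Part (c).* Replacing $y$ by $y_0$ in the integral in (11) gives an analytic function of $u$. By (15), it equals $\alpha(P^u)$ for $u\le0$, and exceeds it by an amount $\asymp u^{2+\beta}$ for $u>0$. The fourth difference of $\alpha(P^{sh})$ therefore has magnitude $\asymp h^{2+\beta}$. Lemma 5.5 rules out $E[N^{1+\beta/2}]<\infty$. ∎

**Lemma 5.6** The correction (7) always satisfies $|D_j(Q)|\le KH$. If $P^*(Q_m\text{ passes})>1/2$, then also $|D_j(Q)|\le KH\tau_m$.

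Proof of Lemma 5.6: The coefficients in (7) sum to zero, so the first claim follows as in Lemma 5.3.

For the second, take $x,\lambda,\xi,\tau$ from Lemma 5.2. Let $Q'=Q_{n'}$ with $n'\in\{n/2,n/4\}$, and put $e=g_{Q'}-g_Q$. Because $g_Q$ changes sign at $x$, (6) gives the identity

$$\bar\alpha(Q')-\bar\alpha(Q)=-\frac{e(0)}C-\int_0^x e\,w\,dt+\Gamma,\qquad \Gamma=\int_0^x g_{Q'}^+\,w\,dt+\int_x^{t_*}g_{Q'}^-\,w\,dt.$$

The terms linear in $e$ have $E^*$-mean zero. We claim that, on the event of Lemma 5.2,

$$\Gamma=\frac{w(x)\xi^2}{2\lambda}+O(\varepsilon\tau). \tag{21}$$

The integrands in $\Gamma$ are at most $K\varepsilon$, and vanish unless $|g_Q(t)|\le\varepsilon$. By (19) and $0\le g_Q(x)\le K\tau$, this requires $|t-x|\le K(\varepsilon+\tau)$. If $\tau\ge\varepsilon$, both $\Gamma$ and the main term in (21) are $O(\varepsilon\tau)$, so the claim holds.

If $\tau<\varepsilon$, the integrals are confined to $|t-x|\le K_1\varepsilon\le H$, for a constant $K_1\ge1/\sigma$. On this interval, replace $g_{Q'}(t)$ by $\lambda(t-x)+\xi$. By (18) the error is $O(\varepsilon\tau)$. Then replace $w(t)$ by $w(x)$. The error is $O(\varepsilon^3)$, which is $O(\varepsilon\tau)$ because $\varepsilon^2\le K\tau$. What remains is $w(x)$ times the area of a triangle with height $|\xi|$ and base $|\xi|/\lambda$. This proves (21).

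Let $\Sigma$ be the sample variance, with divisor $n-1$, of the $n$ numbers $(X_i-C)I(X_i>x)$. Sampling without replacement gives $E^*[\xi^2]=\Sigma\,(1/n'-1/n)$. Hence

$$E^*[\bar\alpha(Q_{n'})]=\bar\alpha(Q)+\frac{w(x)\Sigma}{2\lambda}\left(\frac1{n'}-\frac1n\right)+O(\varepsilon\tau+n^{-3}).$$

The factor in parentheses is $1/n$ for $n'=n/2$ and $3/n$ for $n'=n/4$, so the main terms cancel in (7). Since $\varepsilon\le H$ and $n^{-3}\le H\tau$, the lemma follows. ∎
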